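# Optimal Detection of Weak Distribution Shifts along Displacement Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Displacement interpolation between a null distribution $P$ and a target $Q$ models a weak shift in which each observation moves a fraction $\epsilon_n$ of the way to its destination. Hur and Liang showed that a Wasserstein test has a phase transition at $\epsilon_n\asymp n^{-1/2}$ for compactly supported nulls and Lipschitz transport maps. We determine the detection boundary among all tests, with no condition on $Q$, for nulls that include theirs as well as all log-concave and Student laws. The rate $n^{-1/2}$ is optimal exactly when the rescaled displacement lies in the Cameron–Martin space of the Brownian bridge. Even under their assumptions the boundary can be $n^{-1}$, and we compute the optimal Type II error at both rates. We also construct a test that does not know $Q$ and is never less powerful than the Wasserstein test. For each individual alternative, it is optimal up to logarithmic factors among tests that must detect the dyadic rearrangements of that alternative.

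## 1 Introduction

A goodness-of-fit test decides whether a sample comes from a known distribution $P$. Many tests eventually detect any fixed alternative, so the informative question is how weak a signal can be detected. In sparse mixture models, a weak signal affects few observations. Hur and Liang (2023), motivated by heterogeneous responses to economic policies, proposed a model in which all observations move slightly. For distributions $P,Q$ on $\mathbb R$ with distribution functions $F,G$, they test
$$H_0: X_1,\dots,X_n\overset{\rm i.i.d.}{\sim}P\quad\text{vs.}\quad H_1: X_1,\dots,X_n\overset{\rm i.i.d.}{\sim}P_\epsilon:=((1-\epsilon)\mathrm{Id}+\epsilon\, G^{-1}\circ F)_\#P. \tag{1}$$
The path $P_\epsilon$ is the displacement interpolation of McCann (1997).

Their main theorem assumes that $P$ is supported on a compact interval, that its density is continuous and bounded below there, and that $G^{-1}\circ F$ is Lipschitz. We call these the *HL conditions*. The theorem states that a weighted Wasserstein test has trivial power if $n^{1/2}\epsilon_n\to0$ and full power if $n^{1/2}\epsilon_n\to\infty$, and it gives the limiting errors in between. It leaves open whether other tests can detect weaker shifts. We show that they often can, and we determine by how much.

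### 1.1 Displacement interpolation on the quantile scale

Throughout, $P$ has a density $f$ that is continuous and positive on an open interval, possibly unbounded, and zero elsewhere. The target $Q$ is arbitrary and $0\le\epsilon\le1/2$. For $0<u<1$, put
$$\ell(u)=f(F^{-1}(u)),\qquad h(u)=\ell(u)\big(G^{-1}(u)-F^{-1}(u)\big),$$
$$\Gamma(u)=F\big((1-\epsilon)F^{-1}(u)+\epsilon G^{-1}(u)\big).$$
Set $h(0)=h(1)=\Gamma(0)=0$ and $\Gamma(1)=1$. The variables $Y_i=F(X_i)$ are sufficient for (1). They are uniform under $H_0$ and have quantile function $\Gamma$ under $H_1$. For each $u$, we have $\Gamma(u)=u+\epsilon h(u)+o(\epsilon)$.

The Wasserstein distance measures the size of the displacement $h/\ell$, whereas detectability also depends on the roughness of $h$. For example, let $P=\mathrm{Unif}[0,1]$ and $Q=\mathrm{Unif}[1/2,1]$. The HL conditions hold, and $h$ jumps at $0$. Since $P_\epsilon=\mathrm{Unif}[\epsilon/2,1]$, the sample minimum detects the shift as soon as $n\epsilon\to\infty$.

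### 1.2 Problem description

We answer three questions about (1). First, which sequences $(Q_n,\epsilon_n)$ can be detected by some test? Second, which can be detected without knowing where the shift is located? Third, what is the smallest Type II error at the boundary?

Theorem 1 answers the first question exactly and the second up to logarithms. For fixed $Q$, Theorem 2 makes the second answer explicit: $n^{1/2}\epsilon_n$ is replaced by $n^{1/2}\epsilon_n\Delta_n$, where $\Delta_n$ is the Hölder-$1/2$ seminorm of $h$ on the grid $\{i/n\}$. Theorem 3 answers the third question at the rates $n^{-1/2}$ and $n^{-1}$.

### 1.3 Related literature

**Wasserstein tests.** The closest work is Hur and Liang (2023), whose discussion already notes that contiguity can fail for a two-point target. Limit laws for transport statistics are studied by del Barrio et al. (2005), Beare and Kaji (2025), and Feng and Mordant (2026). Deng et al. (2017) study worst-case testing under Wasserstein separation. We know of no earlier determination of the optimal boundary in (1).

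**Sparse mixtures and non-regular models.** Following Donoho and Jin (2004), Cai and Wu (2014) and Ditzhaus and Janssen (2018) characterized detectability of general mixtures through the classical Hellinger criterion, which we also use. Rates faster than $n^{-1/2}$ and Poisson limits are well known for parametric densities with jumps or singularities (Ibragimov and Has'minskii, 1981).

**Multiscale tests.** Our statistics interpolate between adaptive chi-square tests (Ingster, 2000; Fromont and Laurent, 2006) and scans (Rivera and Walther, 2013; Arias-Castro and Ying, 2019). Adding a component of vanishing size to a given test is the power enhancement principle of Fan et al. (2015). Our lower bound adapts Ingster's second moment method to random tree automorphisms.

**Notation.** We write $\lambda$ for Lebesgue measure on $[0,1]$, $m(u)=u\wedge(1-u)$, and $d_H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$. A dyadic interval $J\subset[0,1]$ has halves $J_-,J_+$, and $\mathcal D_k(J)$ is its partition into $2^k$ equal cells. Dyadic intervals are closed when we take the oscillation $\operatorname{osc}_Iw=\sup_Iw-\inf_Iw$. When we count or measure, they are closed on the left only, except that the last one contains $1$. An *end interval* is a dyadic interval containing $0$ or $1$.

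Constants in $\lesssim$ and $\asymp$ depend only on the constants $D,\kappa$ below. In Section 4 and the proof of Theorem 3, they may depend on $P$ and $Q$.

## 2 Main Results

We use two conditions on the null.

**Assumption 1.** There is $D\ge1$ such that $D^{-1}\le\ell(u')/\ell(u)\le D$ whenever $|u'-u|\le m(u)/2$.

**Assumption 2.** The function $\ell$ is locally absolutely continuous, and $m|\ell'|\le\kappa\ell$ almost everywhere for some $\kappa<\infty$.

The HL conditions imply Assumption 1. Assumption 2 is the condition of Csörgő and Révész (1978), and it implies Assumption 1 with $D=e^\kappa$. It holds with $\kappa=1$ for every log-concave density, because $\ell$ is then concave. It also holds for Student laws and for positive Lipschitz densities on a compact interval.

**Testing procedure.** Start from any test of asymptotic size $\alpha\in(0,1)$ that does not use $Q$ or $\epsilon$. For the nulls of Hur and Liang, take their Wasserstein test.

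Let $C_0$ be a large absolute constant, and let $t_n$ be the power of $2$ in $[C_0\log n/n,\,2C_0\log n/n)$. Let $\hat R_n$ be the empirical distribution function of the $Y_i$, and let $N_I$ be the number of $Y_i$ in $I$. Define
$$T_{J,k}=\sum_{I}\big[(N_{I_-}-N_{I_+})^2-N_I\big],$$
where the sum runs over the cells $I\in\mathcal D_k(J)$ contained in neither $[0,t_n]$ nor $[1-t_n,1]$. The test $\psi_n$ rejects if the initial test rejects or if either of the following holds:

* (a) $|\hat R_n(y)-y|>m(y)/10$ for some $y$ with $m(y)\ge t_n/8$.
* (b) $T_{J,k}>C_0(n|J|2^{-k/2}\log n+\log^2n)$ for some $J,k$ with $2^{-k}|J|\ge n^{-2}$.

**Asymptotic phase transition.** We measure signal strength as follows.

**Definition 1.** For $w:[0,1]\to\mathbb R$ and a dyadic interval $I$, let
$$e_I(w)=\frac{(\operatorname{osc}_Iw\wedge|I|)^2}{|I|}.$$
Define
$$\mathcal K(w)=\sup_{\mathcal F}\sum_{I\in\mathcal F}e_I(w),\qquad \mathcal M(w)=\sup_{J,k}2^{-k/2}\sum_{I\in\mathcal D_k(J)}e_I(w),\qquad \mathcal S(w)=\sup_Ie_I(w),$$
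where $\mathcal F$ ranges over families of non-overlapping dyadic intervals. Thus $\mathcal S\le\mathcal M\le\mathcal K\le1$.

Let $\phi(u)$ and $\eta(u)$ be $\Gamma(u)-u$ and $\epsilon h(u)$, respectively, clipped to $[-m(u)/2,\,m(u)/2]$.

**Definition 2.** A *rearrangement* $\pi$ is an automorphism of the tree of dyadic intervals, viewed as a measure-preserving map of $[0,1]$. It is specified by choosing, for each dyadic interval, whether to swap its halves. A random rearrangement uses independent fair coins. The law $P_\epsilon^\pi$ is obtained from $P_\epsilon$ by applying $F^{-1}\circ\pi\circ F$ on $\{f>0\}$ and the identity elsewhere.

Rearrangements preserve $P$ and the distribution of the likelihood ratio. They change the positions of the features of an alternative while keeping their scales and nesting.

**Theorem 1.** *Suppose Assumption 1 holds. Let the targets $Q_n$ and the parameters $\epsilon_n\le1/2$ be arbitrary, and let $\phi_n,\eta_n$ be the associated functions.*

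*(i) The smallest sum of Type I and Type II errors in (1) tends to $1$ if and only if $n\mathcal K(\phi_n)\to0$. It tends to $0$ if and only if $n\mathcal K(\phi_n)\to\infty$.*

*(ii) The test $\psi_n$ has asymptotic Type I error $\alpha$. There is $C=C(D)$ such that its Type II error tends to $0$ whenever $n\mathcal M(\phi_n)\ge C\log n$.*

*(iii) Suppose $n\mathcal M(\phi_n)\log n\to0$. Then the power of any sequence of tests against $P^\pi_{\epsilon_n}$, averaged over a random rearrangement $\pi$, exceeds its Type I error by at most $o(1)$.*

*Under Assumption 2, all three statements hold with $\eta_n$ in place of $\phi_n$ and with $C=C(\kappa)$.*

**Remark 1.** For the uniform null, the alternatives in (iii) belong to the model (1) with the same $\epsilon$. Indeed, as $Q$ varies, $P_\epsilon$ ranges over exactly the laws with density at most $1/(1-\epsilon)$, and rearrangements preserve this bound.

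The same holds up to a constant factor in $\epsilon$ when $f$ is positive and Lipschitz on a compact interval that supports $Q$, and $\epsilon$ is small. In that case $\Gamma'\ge(1-\epsilon)\ell(\Gamma)/\ell\ge1-O(\epsilon)$, so $dP_\epsilon^\pi/dP\le1+O(\epsilon)$. The quantile function $\Gamma_\pi$ of $F_\#P_\epsilon^\pi$ therefore has slope at least $1-O(\epsilon)$ and lies within $O(\epsilon)$ of the identity. Hence $F^{-1}\circ\Gamma_\pi-(1-C\epsilon)F^{-1}$ is nondecreasing for some $C=C(P)$, and $P_\epsilon^\pi$ is a displacement interpolant with parameter $C\epsilon$.

**Remark 2.** The logarithm in (ii) is necessary. Take $P$ uniform, $Q=\delta_1$, and $\epsilon_n$ a power of $2$ with $\frac14\log n\le n\epsilon_n\le\frac12\log n$. Then $\mathcal M\asymp\epsilon_n$ for every rearrangement, and a random rearrangement empties one uniformly chosen cell of length $\epsilon_n$. The chi-square divergence of the resulting mixture from the null is at most $\epsilon_n(1-\epsilon_n)^{-n}\to0$.

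For a fixed target, the criterion simplifies. Put
$$\Delta_N=\max_{0\le i<j\le N}\frac{|h(j/N)-h(i/N)|}{\sqrt{(j-i)/N}}.$$

**Theorem 2.** *Suppose Assumption 2 holds, and fix any $Q\ne P$. There is $c=c(\kappa)>0$ such that the following hold.*

*(i) If $N_n^{1/2}\epsilon_n\Delta_{N_n}\ge1$ for some integers $N_n\le cn/\log n$, the Type II error of $\psi_n$ tends to $0$.*

*(ii) If $N_n^{1/2}\epsilon_n\Delta_{N_n}\le1$ for some integers with $N_n/(n\log n)\to\infty$, the conclusion of Theorem 1(iii) holds.*

**Exact errors at the boundary.** Let $\beta_n^*$ be the smallest Type II error of a level $\alpha$ test for (1). Let $\mathbb H$ be the Cameron–Martin space of the Brownian bridge: the absolutely continuous functions on $[0,1]$ that vanish at both ends and have derivative in $L^2$. Write $\Phi$ for the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Theorem 3.** *Fix $Q\ne P$, and suppose that either the HL conditions or Assumption 2 hold.*

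*(i) If $h\notin\mathbb H$, then $\beta_n^*\to0$ for some sequence with $n^{1/2}\epsilon_n\to0$.*

*(ii) If $h\in\mathbb H$ and $n^{1/2}\epsilon_n\to\gamma\in[0,\infty)$, then $\beta_n^*\to\Phi(z_\alpha-\gamma\|h'\|_2)$.*

*(iii) Suppose $P$ has a positive Lipschitz density on a compact interval and $Q$ has bounded support. Let $\rho_+$ and $\rho_-$ be the masses of the positive and negative singular parts of $dh$, including the jumps at $0$ and $1$. If $n\epsilon_n\to\gamma\in[0,\infty)$, then*
$$\beta_n^*\to e^{-\gamma\rho_-}\,(1-\alpha e^{\gamma\rho_+})_+ .$$

**Remark 3.** Under the HL conditions, $\psi_n$ rejects whenever the Wasserstein test does, and it has the same asymptotic size. It therefore inherits every power guarantee in Theorem 1 of Hur and Liang (2023). By Theorem 3, their undetectable phase applies to all tests exactly when $h\in\mathbb H$.

## 3 Asymptotic Analysis

This section states the intermediate results. All proofs are in Appendix A.

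### 3.1 Preliminaries

Let $R=\Gamma_\#\lambda$, and let $\mu=d\Gamma$ be the Stieltjes measure on $[0,1]$, including any jumps at the endpoints. Put $\tilde\Gamma=\mathrm{Id}+\phi$. This is the median of $\Gamma$ and $\mathrm{Id}\pm m/2$, so it is nondecreasing, left-continuous, and continuous at $0$ and $1$. Define $\tilde R$ and $\tilde\mu$ from $\tilde\Gamma$ in the same way. Finally, let
$$\tau=\sup\{m(u):|\Gamma(u)-u|>m(u)/2\},\qquad\sup\emptyset=0.$$
Then $\Gamma=\tilde\Gamma$ on $\{m>\tau\}$, so the total variation distance between $R$ and $\tilde R$ is at most $2\tau$.

**Lemma 1.** *The binary experiment $(\lambda,R)$ is equivalent to $(\mu,\lambda)$. Likewise, $(\lambda,\tilde R)$ is equivalent to $(\tilde\mu,\lambda)$.*

For uniform $P$ and $Q$ supported in $[0,1]$, we have $\mu=(1-\epsilon)\lambda+\epsilon\,dG^{-1}$. In this case displacement is a contamination model with the two hypotheses exchanged.

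**Lemma 2.** *(i) If $|w|\le m/2$, then $w(u)^2\le2m(u)\mathcal S(w)$ for all $u$. In particular, $\tau\le8\mathcal S(\phi)$.*

*(ii) Under Assumption 1, $\tilde R$ has a density $r\le B:=2D$.*

### 3.2 Equivalent measures of signal strength

Put $d_I=\tilde R(I_-)-\tilde R(I_+)$ and
$$\Lambda=\sup_{J,k}2^{-k/2}\sum_{I\in\mathcal D_k(J)}\frac{d_I^2}{|I|}.$$

**Proposition 1.** *We have $d_H^2(P,P_\epsilon)\asymp\mathcal K(\phi)$, with absolute constants.*

**Proposition 2.** *Under Assumption 1, $\Lambda\asymp\mathcal M(\phi)$.*

**Proposition 3.** *Under Assumption 2, $\mathcal K(\phi)\asymp\mathcal K(\eta)$ and $\mathcal M(\phi)\asymp\mathcal M(\eta)$.*

The next result uses monotonicity of the transport map to reduce $\mathcal M$ to a single interval.

**Proposition 4.** *Under Assumption 2, $\mathcal M(\eta)\lesssim\mathcal S(\eta)+\epsilon^2$. If $N^{1/2}\epsilon\Delta_N\ge1$, then $\mathcal S(\eta)\ge1/(8N)$. If $N^{1/2}\epsilon\Delta_N\le1$, then $\mathcal S(\eta)\lesssim1/N$.*

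### 3.3 Random rearrangements

**Proposition 5.** *Let $r=r_n\le B$ be probability densities on $[0,1]$ with $n\Lambda\log n\to0$. Then the chi-square divergence of $\mathbb E_\pi(r\circ\pi)^{\otimes n}$ from $\lambda^{\otimes n}$ tends to $0$.*

## 4 Examples

**The examples of Hur and Liang.** Their Examples I and II have a uniform null and satisfy the HL conditions. In Example I, $h(u)=\frac p{2\pi}\sin(2\pi u)$ lies in $\mathbb H$. The rate $n^{-1/2}$ is optimal, and $\beta_n^*\to\Phi(z_\alpha-\gamma p/\sqrt2)$ at $\epsilon_n=\gamma n^{-1/2}$.

In Example II, $h(0+)=-h(1-)=0.9p/\pi$. The boundary is $n^{-1}$, and $\beta_n^*\to(1-\alpha e^{1.8p\gamma/\pi})_+$ at $\epsilon_n=\gamma/n$. Since $\Delta_N\asymp\sqrt N$, the test $\psi_n$ succeeds once $\epsilon_n\ge C\log n/n$. The Wasserstein test needs $\epsilon_n\gg n^{-1/2}$.

**Mismatched tails.** Suppose Assumption 2 holds and $h$ is $C^1$ on $(0,1)$. Near $0$, let $|h|$ be regularly varying with index $\theta<1/2$, and let $|h'|\lesssim|h|/u$. Near $1$, let $|h|$ be the mirror image of this, or let $h$ be Lipschitz up to and including $1$.

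Cauchy–Schwarz and Karamata's theorem give $\Delta_N\asymp\sqrt N\,|h(1/N)|$. When $\epsilon N|h(1/N)|\asymp1$, Lemma 2(i) and Karamata's theorem give
$$\frac1N\lesssim\mathcal K(\eta)\le\int_0^1\eta'^2\lesssim\epsilon^2+\int_0^{1/2}\Big(1\wedge\frac{\epsilon|h(u)|}{u}\Big)^2du\lesssim\frac1N.$$
The boundary among all tests is therefore $1/(n|h(1/n)|)$. The test $\psi_n$ attains it with $n$ replaced by a constant multiple of $n/\log n$.

| $P$ | $Q$ | Boundary among all tests |
|---|---|---|
| $\mathrm{Unif}[0,1]$ | $\mathrm{Beta}(a,1)$, $a>2$ | $n^{-1+1/a}$ |
| $\mathrm{Unif}[0,1]$ | $N(0,1)$ | $n^{-1}(\log n)^{-1/2}$ |
| $N(0,1)$ | Student $t_\nu$, $\nu<2$ | $n^{-1/\nu}(\log n)^{-1/2}$ |

**The cost of not knowing the target.** Let $P$ be uniform, and let $G^{-1}$ be the Cantor function of the symmetric Cantor set of dimension $s\in(0,1)$. Then $\rho_+=1$, so the boundary for known $Q$ is $n^{-1}$. The function $G^{-1}$ is $s$-Hölder and $G^{-1}(u)\asymp u^s$, so $\Delta_N\asymp N^{(1/2-s)_+}$.

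Take $\epsilon_n=n^{-b}$. The test $\psi_n$ succeeds if $b<\max(1/2,1-s)$. If $b>\max(1/2,1-s)$, no test has nontrivial average power over the rearrangements. Thus the cost of not knowing the target can be polynomial in $n$.

## 5 Discussion

**Comparison with existing methods.** Hur and Liang set aside the Hellinger criterion partly because its dependence on $\epsilon$ is hard to read. Propositions 1 and 3 express it directly through the clipped function $\epsilon h$, uniformly in $Q$. Lemma 1 makes the exact optimal errors accessible even when contiguity fails.

**What remains open.** Parts (ii) and (iii) of Theorem 1 leave a window of order $\log^2n$ in $n\mathcal M$. Its upper end cannot be lowered in general, but we do not locate the transition within it for each alternative. For nulls outside Remark 1, part (iii) still bounds every test that must detect all rearrangements, but these need not be interpolants with a comparable $\epsilon$. We have not optimized the constant $C_0$.

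## A Proofs

### A.1 Proof of Lemma 1

Complete the graph of $\Gamma$ by vertical segments, and parametrize it as $(u(s),y(s))$ with $s=u+y\in[0,2]$. Consider the pair of probability measures $(dy,du)$ on $[0,2]$. Its image under $y$ is $(\lambda,R)$, and its image under $u$ is $(\mu,\lambda)$.

Each coordinate map is injective outside countably many segments, and on those segments the corresponding measure vanishes. The likelihood ratio is therefore a function of either coordinate, so both maps are sufficient. The same argument applies to $\tilde\Gamma$. ∎

### A.2 Proof of Lemma 2

(i) For $0<u<1$, take an end interval $E\ni u$ with $m(u)\le|E|<2m(u)$. Since $w$ vanishes at $0$ and $1$, we have $e_E(w)\ge w(u)^2/(2m(u))$. Applying this at points where $|\phi|=m/2$ bounds $\tau$.

(ii) Two almost everywhere differentiable functions have the same derivative almost everywhere on the set where they agree. Where $\tilde\Gamma=\mathrm{Id}\pm m/2$, this gives $\tilde\Gamma'\ge1/2$. Where $\tilde\Gamma=\Gamma$, it gives $\tilde\Gamma'\ge(1-\epsilon)\ell(\Gamma)/\ell\ge1/(2D)$. By monotonicity, $\tilde\Gamma(t)-\tilde\Gamma(s)\ge(t-s)/B$ for all $s<t$, which is the claim. ∎

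### A.3 Proof of Proposition 1

Write $\mathcal K=\mathcal K(\phi)$. We first show that
$$\mathcal K/6\le d_H^2(\tilde\mu,\lambda)\le6\mathcal K. \tag{2}$$
Let $s<t$ lie in a dyadic interval $I$, and put $d=\phi(t)-\phi(s)$. Then $\tilde\mu([s,t))=t-s+d$, and
$$\big(\sqrt{t-s+d}-\sqrt{t-s}\big)^2\ge\frac{d^2}{4|I|+2|d|}\ge\frac{(|d|\wedge|I|)^2}{6|I|}.$$
Choose one such pair in each member of a non-overlapping family. The sets $[s,t)$ are disjoint, so data processing gives the lower bound in (2).

For the upper bound we use the Calderón–Zygmund stopping rule. Let $\Omega$ be the union of the maximal dyadic intervals with $\tilde\mu(I)>2|I|$. Each has $e_I(\phi)=|I|$, and maximality gives $\tilde\mu(I)\le4|I|$. Thus $\Omega$ contributes at most $\lambda(\Omega)+\tilde\mu(\Omega)\le5\mathcal K$ to the Hellinger integral.

On $\Omega^c$, the measure $\tilde\mu$ has a density $q\le2$. Every dyadic $I$ meeting $\Omega^c$ satisfies $(\tilde\mu(I)-|I|)^2/|I|\le e_I(\phi)$. Dyadic differentiation and Fatou's lemma give $\int_{\Omega^c}(q-1)^2\le\mathcal K$. This proves (2).

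It remains to remove the clipping. Let $u\le1/2$. If $\Gamma(u)>3u/2$, then $R([0,3u/2])\le u$. If $\Gamma(u)<u/2$, then $R([0,u/2])\ge u$. In either case $d_H^2(\lambda,R)\gtrsim u$. The right end is symmetric, so $\tau\lesssim d_H^2(\lambda,R)$.

We also have $\tau\le8\mathcal K$ and $d_H^2(R,\tilde R)\le4\tau$. The result follows from (2), Lemma 1 and the triangle inequality. ∎

### A.4 Proof of Proposition 2

Let $g(y)=\tilde R([0,y])-y$. This function is $B$-Lipschitz and vanishes at $0$ and $1$.

**Step 1: $\Lambda\asymp\mathcal M(g)$.** Since $|d_I|\le2\operatorname{osc}_Ig\le2B(\operatorname{osc}_Ig\wedge|I|)$, we have $\Lambda\le4B^2\mathcal M(g)$.

For the converse, use the uniformly convergent Faber–Schauder expansion $g=\sum_tg_t$ over dyadic lengths $t$. On each dyadic interval $A$ of length $t$, the function $g_t$ is a tent of signed height $d_A/2$. Fix $J,k$, let $\delta=2^{-k}|J|$, and define the seminorm $\|w\|_*^2=\sum_{I\in\mathcal D_k(J)}(\operatorname{osc}_Iw)^2$.

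For $t\le|J|$, we have $\sum_{A\subset J,|A|=t}d_A^2\le\Lambda t(|J|/t)^{1/2}$. If $t\le\delta$, this sum bounds $\|g_t\|_*^2$. If $\delta<t\le|J|$, then $g_t$ is linear on each cell, and $\|g_t\|_*^2$ equals $\delta/t$ times this sum. If $t>|J|$, then $g_t$ is linear on $J$ with squared slope at most $\Lambda/t$. Therefore
$$\|g_t\|_*^2\le\Lambda\delta2^{k/2}\times\begin{cases}(t/\delta)^{1/2},&t\le\delta,\\ (\delta/t)^{1/2},&\delta<t\le|J|,\\ |J|/t,&t>|J|.\end{cases}$$
Summing the square roots gives $\|g\|_*^2\lesssim\Lambda\delta2^{k/2}$. Hence $\mathcal M(g)\lesssim\Lambda$.

**Step 2: $\mathcal M(g)\asymp\mathcal M(\phi)$.** A run of $p$ consecutive equal cells is covered by at most two dyadic intervals, each containing fewer than $2p$ cells. Hence
$$\sum_{I\text{ in the run}}e_I\le3\sqrt p\,\mathcal M. \tag{3}$$

Let $\mathcal C$ be the completed graph of $\tilde\Gamma$ in the $(u,y)$ plane. Let $\mathcal C_A^u$ be its arc with $u\in A$, and let $\mathcal C_I^y$ be its arc with $y\in I$. Define $e_A^u,e_I^y,\mathcal M^u,\mathcal M^y$ as in Definition 1, using the oscillation of $y-u$ on these arcs. Inequality (3) holds for these quantities too.

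We have $\mathcal M^y=\mathcal M(g)$. The oscillation on $\mathcal C_A^u$ lies between $\operatorname{osc}_A\phi$ and the sum of the oscillations of $\phi$ on $A$ and on its right neighbor. So (3) gives $\mathcal M^u\asymp\mathcal M(\phi)$. By symmetry, it suffices to prove $\mathcal M^y\lesssim\mathcal M^u$ for every monotone curve from $(0,0)$ to $(1,1)$.

Fix $J,k,\delta$ as before, and let $E$ be the $u$-projection of $\mathcal C_J^y$. If $|E|>4|J|$, then $E$ contains a dyadic interval $A$ of length $2|J|$. Along $\mathcal C_J^y$, the function $y-u$ changes by at least $|J|$ across $A$. Thus $\sum_{I\in\mathcal D_k(J)}e_I^y\le|J|\le2e_A^u$, which suffices. Assume from now on that $|E|\le4|J|$.

For each $I\in\mathcal D_k(J)$, the arc $\mathcal C_I^y$ has a subarc of $u$-length at most $2\delta$ on which $y-u$ oscillates by at least $(\delta e_I^y)^{1/2}$. Indeed, take the whole arc if it is short enough, and otherwise take any subarc of $u$-length $2\delta$. At most three cells of length $\delta$ cover its $u$-projection. One of them, $A(I)$, satisfies $e_I^y\le9e_{A(I)}^u$ and $\mathcal C^u_{A(I)}\cap\mathcal C_I^y\ne\emptyset$.

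Call a dyadic interval $A$ *heavy* if $\mathcal C_A^u$ has $y$-length greater than $2|A|$. A cell that is not heavy equals $A(I)$ for at most four $I$. By (3), the intervals $I$ for which $A(I)$ is not heavy contribute $O(2^{k/2}\mathcal M^u)$.

Every other $A(I)$ lies in a maximal heavy interval $A^*$ that meets $E$ and has length at least $\delta$. We have $e^u_{A^*}=|A^*|$, and the arc over $A^*$ has $y$-length at most $4|A^*|$. The intervals $I$ assigned to $A^*$ therefore have total length, and hence total contribution, at most $6e^u_{A^*}$.

By (3), the intervals $A^*$ of length $2^i\delta$, $0\le i\le k$, contribute $O(2^{(k-i)/2}\mathcal M^u)$. There are at most four longer ones. The total is $O(2^{k/2}\mathcal M^u)$. ∎

### A.5 Proof of Proposition 3

For $|t|\le m(u)/2$, define
$$\Xi(u,t)=\ell(u)\int_u^{u+t}\frac{ds}{\ell(s)}.$$
The differences $\Gamma(u)-u-t$ and $\epsilon h(u)-\Xi(u,t)$ have the same sign. Assumption 2 gives, almost everywhere,
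$$D^{-1}\le\partial_t\Xi\le D,\qquad|\partial_u\Xi|=\Big|\frac{\ell'(u)}{\ell(u)}\Xi+\frac{\ell(u)}{\ell(u+t)}-1\Big|\lesssim\frac{|t|}{m(u)}. \tag{4}$$
The first bound implies $|\eta|\asymp|\phi|$ pointwise. On an end interval $E$, any $w$ with $|w|\le m/2$ satisfies $e_E(w)=(\operatorname{osc}_Ew)^2/|E|\asymp\sup_Ew^2/|E|$. Hence $e_E(\eta)\asymp e_E(\phi)$.

Every other dyadic interval lies in a *block* $W$, meaning an interval $[2^{-l-1},2^{-l}]$ with $l\ge1$ or its mirror image. Let $\hat W$ be the end interval of length $2|W|$ that contains $W$. Put
$$\tau'=\sup\{m(u):|\phi(u)|>m(u)/(4D)\}.$$
Lemma 2(i) gives $\tau'\lesssim\mathcal S(\phi)\wedge\mathcal S(\eta)$. Blocks with $|W|\le\tau'$ have total length at most $4\tau'$, so they contribute at most $4\tau'$ to any sum in Definition 1.

On any other block, neither function is clipped, $|\phi|\le|W|/2$, and $\eta(u)=\Xi(u,\phi(u))$. For $I\subset W$, (4) gives $\operatorname{osc}_I\eta\lesssim\operatorname{osc}_I\phi+|I|\sup_W|\phi|/|W|$. Therefore
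$$e_I(\eta)\lesssim e_I(\phi)+\frac{|I|}{|W|}e_{\hat W}(\phi). \tag{5}$$
By the lower bound on $\partial_t\Xi$, the same inequality holds with $\phi$ and $\eta$ exchanged.

The cells of $\mathcal D_k(J)$ that are not end intervals lie in at most $2k+1$ blocks. The last terms of (5) thus sum to at most $(2k+1)\mathcal S(\phi)\lesssim2^{k/2}\mathcal M(\phi)$. Together with the exchanged inequality, this proves the claim for $\mathcal M$.

For $\mathcal K$, it remains to show that $\sum_We_{\hat W}(w)\lesssim\mathcal K(w)$ whenever $|w|\le m/2$. Let $x_l=e_{[0,2^{-l}]}(w)^{1/2}$ and $W_l=[2^{-l-1},2^{-l}]$. Since oscillation is subadditive and $\operatorname{osc}_{W_l}w\le2|W_l|$,
$$x_l\le\sqrt2\,e_{W_l}(w)^{1/2}+2^{-1/2}x_{l+1}.$$
The sequence $(x_l)$ is square summable because $x_l^2\le2^{-l}$. Taking $\ell^2$ norms gives $\sum_lx_l^2\lesssim\mathcal K(w)$. The right end is symmetric. ∎

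### A.6 Proof of Proposition 4

Write $\mathcal S=\mathcal S(\eta)$. On $(0,1)$ we have $dh=(h\ell'/\ell-1)\,du+\ell\,dG^{-1}$. On each compact subinterval, $\epsilon h$ therefore becomes nondecreasing after a linear function is added. The same is true of $\eta$, which is the median of $\epsilon h$ and $\pm m/2$. So the singular part of $d\eta$ is nonnegative.

Almost everywhere on the clipped set, $|\eta'|=1/2=|\eta|/m$. Since $\eta$ is continuous at $0$ and $1$, we obtain on $[0,1]$
$$d\eta\ge-\big(\epsilon+(\kappa+1)|\eta|/m\big)\,du. \tag{6}$$

Lemma 2(i) gives $|\eta|/m\le(2\mathcal S/m)^{1/2}$. The negative variation of $\eta$ on $J$ is thus $O((\epsilon+\sqrt{\mathcal S})\sqrt{|J|})$. Its total variation on $J$ is at most $\operatorname{osc}_J\eta$ plus twice the negative variation. With $\delta=2^{-k}|J|$, it follows that
$$\sum_{I\in\mathcal D_k(J)}(\operatorname{osc}_I\eta\wedge\delta)\lesssim(\operatorname{osc}_J\eta\wedge|J|)+(\epsilon+\sqrt{\mathcal S})\sqrt{|J|}\lesssim(\epsilon+\sqrt{\mathcal S})\sqrt{|J|}.$$
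Each summand is at most $\sqrt{\mathcal S\delta}$. Hence $\sum_Ie_I(\eta)\lesssim2^{k/2}\sqrt{\mathcal S}(\epsilon+\sqrt{\mathcal S})$, which proves the first claim.

Suppose $N^{1/2}\epsilon\Delta_N\ge1$. There are grid points $s<t$ with $\epsilon|h(t)-h(s)|\ge\sqrt{(t-s)/N}$. If either value is clipped, Lemma 2(i) gives $\mathcal S\ge1/(8N)$. Otherwise, cover $[s,t]$ by at most two adjacent cells of length $\delta\in[t-s,2(t-s))$. On one of them, $\eta$ oscillates by at least $\frac12\sqrt{(t-s)/N}$. This number is at most $\delta$, so again $\mathcal S\ge1/(8N)$.

Suppose $N^{1/2}\epsilon\Delta_N\le1$. On the grid, $\epsilon|h|\le\sqrt{m/N}\le m/2+1/(2N)$. Clipping therefore changes each grid value by at most $1/(2N)$, and $|\eta(t)-\eta(s)|\le\sqrt{|t-s|/N}+1/N$ for grid points $s,t$.

By (6), $\eta+(\kappa+1)\mathrm{Id}$ is nondecreasing. So between two adjacent grid points, $\eta$ stays within $O(1/N)$ of its values at those points. Thus $\operatorname{osc}_I\eta\lesssim\sqrt{|I|/N}$ when $|I|\ge1/N$. Shorter intervals satisfy $e_I\le|I|<1/N$. ∎

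### A.7 Proof of Proposition 5

Let $\theta_I=(n/|I|)^{1/2}d_I$. Set $\sigma_I=1$ if $\pi(I_-)=(\pi I)_-$, and $\sigma_I=-1$ otherwise. These signs are independent and fair, and the law of $\pi$ is the Haar measure of the automorphism group. By invariance and Parseval's identity for the Haar basis,
$$1+\chi^2=\mathbb E\Big(\int r\cdot(r\circ\pi)\Big)^n\le\mathbb Ee^Z,\qquad Z=\sum_I\sigma_I\theta_I\theta_{\pi I}.$$
Since $\sum_I\theta_I^2\le nB$, dominated convergence allows us to keep only intervals of length greater than $2^{-L}$, provided our bound is uniform in $L$.

Let $\mathcal G_j$ be generated by the signs of the intervals longer than $2^{-j}$. It determines $\pi$ on intervals of length $2^{-j}$. Put
$$V_j=\sum_{2^{-L}<|I|\le2^{-j}}\theta_I^2\theta_{\pi I}^2.$$
Conditioning level by level and using $\cosh(2x)\le e^{2x^2}$ gives $\mathbb Ee^{2Z-2V_0}\le1$. By Cauchy–Schwarz, $\mathbb Ee^Z\le(\mathbb Ee^{2V_0})^{1/2}$.

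For $|J|=2^{-j}$, let $b_{J,k}=2^{-k/2}\sum_{I\in\mathcal D_k(J)}\theta_I^2$. Then $b_{J,k}\le n\Lambda\wedge nB^22^{-j-k/2}$. Define
$$\zeta_j=\sum_{k\ge0}\big(n\Lambda\wedge nB^22^{-j-k/2}\big)^2.$$
Splitting the pairs $(j,k)$ at $2j+k=4\log_2n$ gives
$$\sum_j\zeta_j\lesssim(n\Lambda\log n)^2+n^{-2}\log n\to0.$$
We may therefore assume that $\sum_j\zeta_j\le1/16$.

Given $\mathcal G_j$, the image of a cell of $\mathcal D_k(J)$ is uniform on $\mathcal D_k(\pi J)$. Hence
$$\bar V_j:=\mathbb E[V_j\mid\mathcal G_j]=\sum_{|J|=2^{-j}}\ \sum_{k<L-j}b_{J,k}b_{\pi J,k},$$
and each inner sum lies in $[0,\zeta_j]$. Group the terms of $\bar V_{j+1}$ by their parent interval. Given $\mathcal G_j$, the groups are independent, because each depends only on the sign of its parent. Each lies in $[0,2\zeta_{j+1}]$. Since $e^x\le1+x+x^2$ on $[0,1]$, for $0\le a\le4$ we get
$$\mathbb E[e^{a\bar V_{j+1}}\mid\mathcal G_j]\le\exp\big(a(1+2a\zeta_{j+1})\,\mathbb E[\bar V_{j+1}\mid\mathcal G_j]\big). \tag{7}$$

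Set $a_L=2$ and $a_j=a_{j+1}(1+2a_{j+1}\zeta_{j+1})$. By induction, $2\le a_j\le2\exp(8\sum_i\zeta_i)<4$. The difference $V_j-V_{j+1}$ is nonnegative and $\mathcal G_j$-measurable. Backward induction from $V_L=0$, using (7), gives
$$\mathbb E[e^{2V_j}\mid\mathcal G_j]\le e^{a_j\bar V_j}.$$
Thus $\mathbb Ee^{2V_0}\le e^{4\zeta_0}$, and $\chi^2\le e^{2\zeta_0}-1\to0$. ∎

### A.8 Proof of Theorems 1 and 2

**Theorem 1(i).** Let $A=1-d_H^2(P,P_{\epsilon_n})/2$. By Le Cam's inequalities, the smallest sum of errors lies between $1-\sqrt{1-A^{2n}}$ and $A^n$. Now apply Proposition 1.

**Theorem 1(ii), Type I error.** Under $H_0$, Bernstein's inequality gives
$$\mathbb P\big(|\hat R_n(y)-y|>m(y)/20\big)\le2e^{-cnm(y)}$$
with an absolute constant $c$. Take a union bound over the points $y=i/n$ with $m(y)\ge t_n/16$, and use monotonicity between them. For large $C_0$, event (a) has probability $o(1)$.

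For (b), we use the inequality of Giné et al. (2000); see also Houdré and Reynaud-Bouret (2003). There is an absolute constant $L_0$ with the following property. If $K$ is bounded and symmetric with $\int K(y,y')\,dy'=0$, the $Y_i$ are i.i.d. uniform, and $x>0$, then with probability at least $1-L_0e^{-x}$,
$$\sum_{i\ne j}K(Y_i,Y_j)\le L_0\Big(n\|K\|_2x^{1/2}+n\|K\|_{\rm op}x+\sqrt n\sup_y\|K(y,\cdot)\|_2x^{3/2}+\|K\|_\infty x^2\Big).$$
Here $\|K\|_{\rm op}$ is the norm of the integral operator on $L^2(\lambda)$.

The statistic $T_{J,k}$ has kernel $K=\sum_I\chi_I\otimes\chi_I$, where $\chi_I=1_{I_-}-1_{I_+}$ and the sum is over the retained cells. Put $\delta=2^{-k}|J|$ and $s=n\delta2^{k/2}=n|J|2^{-k/2}$. The four norms are at most $\delta2^{k/2}$, $\delta$, $\sqrt\delta$ and $1$. With $x=4\log n$, the bound is $O(s\log n+\log^2n)$. There are $O(n^2\log n)$ pairs $(J,k)$, so event (b) also has probability $o(1)$ for large $C_0$.

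**Theorem 1(ii), Type II error.** Write $Y_i=\Gamma(U_i)$ with $U_i$ uniform.

Suppose first that $\tau\ge t_n/2$. There is $u$ with $m(u)\ge t_n/4$ and $|\Gamma(u)-u|>m(u)/2$. With probability $1-o(1)$, the empirical distribution function of the $U_i$ at $u$ is within $m(u)/10$ of $u$. Let $y=u\pm m(u)/2$, with the sign of $\Gamma(u)-u$. Monotonicity of $\Gamma$ gives $|\hat R_n(y)-y|\ge0.4\,m(u)$. Since $m(u)/2\le m(y)\le3m(u)/2$, event (a) occurs.

Suppose now that $\tau<t_n/2$. Whenever $\Gamma(U_i)\ne\tilde\Gamma(U_i)$, both values lie in $[0,t_n)$ or both lie in $(1-t_n,1]$. Every retained $\chi_I$ is constant on each of these sets. We may therefore compute all the $T_{J,k}$ from a sample of $\tilde R$.

Choose $(J,k)$ attaining at least $\Lambda/2$ in the definition of $\Lambda$. Let $\Sigma=\sum d_I^2$ over its retained cells, and let $z=n2^{-k/2}\Sigma/\delta$, so that $n^2\Sigma=zs$. Since $|d_I|\le B|I|$,
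$$n\Lambda/2-2B^2nt_n\le z\le B^2s.$$
By Proposition 2, a large enough $C$ ensures $z\ge\max(8C_0,B^2)\log n$. Then $\log n\le s\le n\sqrt\delta$, so $\delta\ge n^{-2}$ and the pair $(J,k)$ is used in (b). Its threshold is at most $2C_0s\log n\le zs/4$.

On the other hand, $\mathbb ET_{J,k}=n(n-1)\Sigma\ge zs/2$. The variance formula for U-statistics gives
$$\operatorname{Var}T_{J,k}\le2n^22^kB^2\delta^2+4n^3B\delta\Sigma\le(2B^2+4Bz)s^2.$$
By Chebyshev's inequality, the Type II error is $O(1/z)=o(1)$.

**Theorem 1(iii).** Samples from $P_{\epsilon_n}$ and from $(F^{-1})_\#\tilde R$ can be coupled to agree with probability at least $1-2n\tau$. By Lemma 2(i), $n\tau\le8n\mathcal M(\phi_n)\to0$. The agreement persists after rearrangement. By Propositions 2 and 5, the mixture of rearranged samples from $\tilde R$ is at total variation distance $o(1)$ from $\lambda^{\otimes n}$. This proves (iii).

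The last assertion of Theorem 1 follows from Proposition 3.

**Theorem 2.** Choose $u$ with $h(u)\ne0$. Then $|\eta(u)|\ge\epsilon(|h(u)|\wedge m(u)/2)$, so Lemma 2(i) gives $\epsilon^2\le C(P,Q)\,\mathcal S(\eta)$. By Proposition 4,
$$\mathcal S(\eta)\le\mathcal M(\eta)\le C'(P,Q)\,\mathcal S(\eta).$$
The same proposition gives $\mathcal M(\eta_n)\ge1/(8N_n)$ in case (i), and $\mathcal M(\eta_n)=O(1/N_n)$ in case (ii). Now apply Theorem 1. ∎

### A.9 Proof of Theorem 3

**Part (i).** Fix a partition $0=u_0<\dots<u_p=1$. Lemma 1, data processing and the expansion $\Gamma(u)=u+\epsilon h(u)+o(\epsilon)$ give
$$\liminf_{\epsilon\to0}\frac{d_H^2(P,P_\epsilon)}{\epsilon^2}\ge\frac14\sum_j\frac{(h(u_j)-h(u_{j-1}))^2}{u_j-u_{j-1}}.$$
By F. Riesz's criterion, the supremum over partitions is finite exactly when $h$ is absolutely continuous with $h'\in L^2$. If $h\notin\mathbb H$, then $d_H^2/\epsilon^2\to\infty$. So $nd_H^2\to\infty$ when $n^{1/2}\epsilon_n\to0$ slowly enough, and then $\beta_n^*\to0$.

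**A formula for the optimal error.** By Lemma 1, we may test the null $\mu^{\otimes n}$ against the alternative $\lambda^{\otimes n}$. Let $L_n=\prod_i\Gamma'(U_i)$ with $U_i$ i.i.d. uniform. The dual form of the Neyman–Pearson lemma gives
$$\beta_n^*=\sup_{0\le c\le1/\alpha}\big\{\mathbb E[1\wedge cL_n]-c\alpha\big\}. \tag{8}$$
Since $\mathbb EL_n\le1$, these functions of $c$ are uniformly Lipschitz. Weak convergence of $L_n$ therefore suffices to pass to the limit in (8).

Under Assumption 2, almost everywhere on $\{0<\Gamma<1\}$,
$$\Gamma'=\frac{\ell(\Gamma)}{\ell}\Big(1+\epsilon h'-\epsilon h\frac{\ell'}{\ell}\Big). \tag{9}$$
In particular, $(\Gamma'-1)/\epsilon\to h'$ almost everywhere.

**Part (ii).** We show that $\epsilon\mapsto\mu$ is differentiable in quadratic mean at $0$ with score $h'$. This means that $\int(\sqrt{\Gamma'}-1-\epsilon h'/2)^2$ and the singular mass of $\mu$ are both $o(\epsilon^2)$. Local asymptotic normality (van der Vaart, 1998, Theorem 7.2) then shows that $\log L_n$ converges weakly to $N(-\sigma^2/2,\sigma^2)$ with $\sigma=\gamma\|h'\|_2$. For this limit, (8) equals $\Phi(z_\alpha-\sigma)$.

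Suppose first that Assumption 2 holds. Let $\omega(t)=\int_{\{m\le t\}}h'^2$, so that $h^2\le m\,\omega(m)$. Wherever $|\Gamma(u)-u|>m/2$, (4) gives $\epsilon|h|\ge m/(2D)$, and hence $m\le4D^2\epsilon^2\omega(m)$. This yields first $\tau=O(\epsilon^2)$ and then $\tau=o(\epsilon^2)$. The set $\{m\le\tau\}$ has mass $O(\tau)$ under both $\lambda$ and $\mu$.

On $\{m>\tau\}$, the measure $\mu$ is absolutely continuous, and (9) gives $|\Gamma'-1|\lesssim\epsilon(|h'|+|h|/m)$. Hardy's inequality shows that $h/m\in L^2$. Dominated convergence completes this case.

Suppose instead that the HL conditions hold, and put $v=G^{-1}\circ F-\mathrm{Id}$, extended continuously to the closed support. Then $fv=h\circ F$ is absolutely continuous with derivative in $L^2$, and $v$ vanishes at both endpoints. For $0\le t\le1$, the map $S_t=\mathrm{Id}+t\epsilon v$ is a bi-Lipschitz bijection of the support. Uniformly in $t$, we have $S_t'=1+O(\epsilon)$, and $v\circ S_t/v=1+O(\epsilon)$ on $\{v\ne0\}$.

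Let $w=(fv)'-fv'\in L^2$. It vanishes almost everywhere on $\{v=0\}$. On $\{v\ne0\}$, the density $f$ is locally absolutely continuous and $f'v=w$. Thus
$$\frac{f\circ S_1-f}{\epsilon}=1_{\{v\ne0\}}\int_0^1(w\circ S_t)\frac{v}{v\circ S_t}\,dt\longrightarrow w\quad\text{in }L^2,$$
as one sees by approximating $w$ with continuous functions. The function $\Gamma$ is Lipschitz, and $\Gamma'\circ F=(f\circ S_1)(1+\epsilon v')/f$. Since $h'\circ F=(fv)'/f$, we obtain $(\Gamma'-1)/\epsilon\to h'$ in $L^2$. This implies differentiability in quadratic mean.

**Part (iii).** Here $h$ has bounded variation, and its singular part inside $(0,1)$ is nonnegative. Therefore $\rho_-=(-h(0+))_++(h(1-))_+$. Since $h(0)=h(1)$, we also have $\int h'=\rho_--\rho_+$.

Let $E_\epsilon=\{\Gamma\in\{0,1\}\}$. Near $0$, the condition $\Gamma(u)=0$ reads $F^{-1}(u)-F^{-1}(0+)\le-\epsilon h(u)/\ell(u)$. It holds on a set of measure $\epsilon(-h(0+))_++o(\epsilon)$. The right end is symmetric, so $\lambda(E_\epsilon)=\epsilon\rho_-+o(\epsilon)$. With probability tending to $1-e^{-\gamma\rho_-}$, some $U_i$ falls in $E_{\epsilon_n}$, and then $L_n=0$.

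Off $E_\epsilon$, we have $\Gamma'\ge(1-\epsilon)\ell(\Gamma)/\ell\ge1-O(\epsilon)$. Since $\ell$ is Lipschitz and bounded below, (9) gives $|\log\Gamma'|\lesssim\epsilon(1+|h'|)$ there. Hence $\epsilon^{-1}1_{E_\epsilon^c}\log\Gamma'\to h'$ in $L^1$. By the law of large numbers,
$$\sum_{i:\,U_i\notin E_{\epsilon_n}}\log\Gamma'(U_i)\to\gamma(\rho_--\rho_+)\quad\text{in probability}.$$
So $L_n$ converges weakly to a variable that equals $e^{\gamma(\rho_--\rho_+)}$ with probability $e^{-\gamma\rho_-}$ and equals $0$ otherwise. For this variable, (8) equals $e^{-\gamma\rho_-}(1-\alpha e^{\gamma\rho_+})_+$. ∎
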